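# Hole-Free Redeployment of Quadcopter Teams of Any Size with Circular Fields of View and Bounded Zoom

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether quadcopters with circular fields of view (FOVs) can move between two deployments without ever enclosing an unmonitored area, when limits on altitude and focal length confine all FOV radii to a common interval. Let $\zeta>3$ be the ratio of the endpoints of this interval. We prove that any two nondegenerate, connected, hole-free deployments, in each of which the largest radius is at most $\zeta/3$ times the smallest, are joined by a motion that respects the limits and keeps the monitored area connected and hole-free. The factor three does not depend on the number of quadcopters or on how narrow the overlaps and gaps are. In particular, any ratio above three suffices for deployments with equal radii. The motion is produced by an explicit centralized algorithm, in a kinematic model without collision constraints. We also show that a reserve of zoom is necessary. Deployments that no controller can unlock without creating a hole or losing connectivity exist for arbitrarily large $\zeta$, and the factor three cannot be replaced by any number below $1.08$.

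## I. Introduction

A team of quadcopters with downward-facing cameras can observe a large area as one image, provided that the FOVs leave no unmonitored pocket between them. Funada et al. [1] proposed to treat the absence of such coverage holes as a hard constraint. Their controller modifies a coverage input through nonsmooth control barrier functions attached to trios of quadcopters.

A hard constraint also restricts where a team can go. Pulling a FOV away from its neighbors may uncover a point between them. Pushing it toward them may close the mouth of a dent and turn the dent into a hole. If these two effects block every route to a desired deployment, no choice of barrier function or nominal input can help. Changing the sizes of the FOVs offers a way out, but real vehicles can change them only by a bounded factor. It is therefore important to know how much zoom hole prevention requires, and whether the requirement grows with the team.

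This paper shows that, for circular FOVs, it does not grow. Call the ratio of the largest to the smallest radius in a deployment its *spread*. If the available ratio of radii exceeds three and is at least three times the spreads of the start and the goal, then a team of any size can move between nondegenerate, connected, hole-free deployments while staying connected and hole-free. Without a reserve of zoom, seven quadcopters can already be locked.

### A. Related Work

Coverage control steers mobile sensors toward locally optimal positions [2]. It has been adapted to aerial cameras [3], including vehicles with altitude limits [4]. These controllers do not constrain the topology of the monitored area.

The method of [1] prevents holes within trios between switches of the communication graph. It places no positive lower bound and no upper bound on the radii, and it does not address which deployments remain reachable. Holes can be detected by homological methods [5]. The recent feedback of Liu and Bhattacharya [6] aims to close existing holes among disks of one fixed radius, under assumptions on the holes that appear along the way. Gathering algorithms such as [7] preserve connectivity but do not exclude holes.

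Reachability has been studied mainly for objects that may not overlap or cross. Examples are hard disks [8], for which reconfiguration among obstacles is PSPACE-hard [9], disjoint circles of variable radii [10], and hinged chains of shapes, which can lock [11]. FOVs may overlap freely, and the constraint considered here concerns their union.

The closest geometric results concern the medial axis of a union of disks [12]. For a simply connected union, the maximal inscribed disks form a tree whose edges are families of disks through two fixed points. Bishop [13] uses this structure for conformal mapping. Gorbovickis [14] prunes the tree one leaf at a time to prove cases of the Kneser–Poulsen conjecture. We borrow from these works the idea of retracting a union along such families. That retraction does not respect any zoom limit, even if all initial radii are equal. Its disks become arbitrarily small where two FOVs barely overlap, and they can reach $\Omega(\sqrt n)$ times the initial radius in a region covered by $n$ FOVs. To our knowledge, no earlier result gives hole-free reachability within a range of radii that is independent of $n$.

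### B. Proposed Approach and Contributions

We gather all FOVs into one disk and then reverse the gathering motion of the goal. The paper makes the following contributions.

(a) We show that a retracting FOV never needs to shrink below one third of the smallest initial radius. At a narrow overlap it can keep that size and protrude from the monitored area without enclosing anything (Lemma 6). It regains at least the smallest initial radius before it stops, so the loss does not accumulate (Lemmas 3 and 5).

(b) We contract wide regions with arbitrarily little growth of the radii. The outermost FOVs advance by a distance of order $\delta$ at the cost of an increase of order $\delta^2$ in radius (Lemma 9).

(c) We combine these motions into a gathering algorithm (Theorem 1) and deduce the reachability result stated above (Theorem 2). For $n$ quadcopters, a reserve factor of $3(1+\epsilon)$ with $0<\epsilon\le1$ gives a path with $O(n^8/\epsilon)$ pieces.

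(d) We construct locked deployments, which show that the best possible factor lies between $1.08$ and $3$ (Theorem 3).

The algorithm is a centralized planner. It establishes what is reachable under the constraint and is not a substitute for an online distributed controller.

## II. Preliminaries

All disks are open and have positive radius. The disk with center $c$ and radius $R$ is denoted by $B(c,R)$. Two disks are *nested* if one contains the other, equality included. We often use the following elementary fact.

**(F)** If disks $D$ and $E$ intersect and are not nested, their circles cross transversally at two points. The set $E\cap\partial D$ is then an open arc, and it contains the point of $\partial D$ in the direction from the center of $D$ to the center of $E$.

**Definition 1.** A *deployment* is a tuple of disks $\mathcal F_i=B(c_i,R_i)$, $i=1,\dots,n$. Write
$$U=\bigcup_i\mathcal F_i,\qquad Z=\mathbb R^2\setminus U .$$
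A disk is *active* at $q\in Z$ if $q$ lies on its boundary. The point $q\in Z$ is *critical* if it lies in the convex hull of the centers of its active disks. A deployment without critical points is *regular*.

Regularity is the nondegeneracy assumed in this paper. It can fail only if two circles are externally tangent or three distinct circles share a point, so almost every deployment is regular. By the separation theorem, $q\in Z$ is noncritical exactly when some vector $\xi$ satisfies
$$\xi\cdot(c_i-q)>0\quad\text{for every active disk }\mathcal F_i. \tag{1}$$

The first lemma is a version of the standard isotopy lemma for distance functions [15].

**Lemma 1.** *The regular deployments form an open set. Along a continuous path of regular deployments, neither the homeomorphism type of the pair $(\mathbb R^2,U)$ nor the partition of the disks among the components of $U$ changes.*

The next two lemmas concern disks contained in $U$, which need not belong to the deployment.

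**Lemma 2.** *Let a deployment be regular and let $q\in Z$. Then $q$ is not in the convex hull of the centers of any family of disks that are contained in $U$ and have $q$ on their boundaries.*

**Lemma 3.** *Suppose that $R_i\ge R_-$ for all $i$. Every disk $E\subset U$ whose boundary contains three points of $Z$ has radius at least $R_-$.*

*Proofs.* See Appendix A. ∎

## III. Problem Statement

### A. Quadcopters and Environment

We use the model of [1]. Quadcopter $i$ has horizontal position $c_i\in\mathbb R^2$, altitude $z_i$ and focal length $\lambda_i$. Its state $\mathbf p_i=(c_i,z_i,\lambda_i)$ obeys $\dot{\mathbf p}_i=u_i$. With $r$ denoting the radius of the image plane, its FOV is
$$\mathcal F_i=B(c_i,R_i),\qquad R_i=rz_i/\lambda_i .$$
Thus $U$ is the monitored area. As in [1], there are no obstacles and collisions are not modeled.

We add positive limits $z_i\in[z_{\min},z_{\max}]$ and $\lambda_i\in[\lambda_{\min},\lambda_{\max}]$, common to the team. They confine the radii to an interval $[R_{\min},R_{\max}]$, and a deployment with all radii in this interval is called *admissible*. The *zoom ratio* is
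$$\zeta=\frac{R_{\max}}{R_{\min}}=\frac{z_{\max}\lambda_{\max}}{z_{\min}\lambda_{\min}} .$$
The *spread* of a deployment is $\max_iR_i/\min_iR_i$.

Every piecewise smooth path of admissible deployments can be flown. Indeed, the pairs $(z_i,\lambda_i)$ that give one radius form a segment, and the radius smoothly parametrizes the diagonal from $(z_{\min},\lambda_{\max})$ to $(z_{\max},\lambda_{\min})$. Any positive bound on $|u_i|$ is met by traversing the path slowly. We therefore work directly with deployments.

### B. Unmonitored Areas and Safe Deployments

**Definition 2.** A *hole* is a bounded component of $Z$. A deployment is *hole-free* if it has no hole, that is, if $Z$ is connected. It is *connected* if $U$ is connected. It is *safe* if it is regular, hole-free and connected.

This definition covers the holes within trios considered in [1]. If three FOVs overlap pairwise, the sides of the triangle of their centers are monitored, so any unmonitored point of the triangle lies in a hole. The definition also covers holes enclosed by longer chains of FOVs.

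Our goal is to join two admissible safe deployments by a path of admissible safe deployments. By Lemma 1, it suffices to keep the path regular and admissible.

## IV. Redeployment Without Coverage Holes

We first describe motions of one FOV that preserve regularity. We then arrange them into a gathering algorithm and prove that it terminates within the allowed range of radii.

### A. Motions of a Single FOV

If two disks are nested, a *merge* moves the center and radius of the smaller one linearly to those of the larger one. The set $U$ does not change, so regularity is preserved by Lemma 2. The two disks then move together and count as one.

For the rest of this subsection, the deployment is regular, has no nested pair, and has all radii at least $R_-$. Fix one of its disks $D=B(c,R)$, and let $U'$ be the union of the others. The *contact set* of $D$ is $C=\partial D\cap Z$. The symbols $U$ and $Z$ refer to the deployment before the motion.

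Let $A$ be a point or a proper closed arc of $\partial D$ with $C\subset A$. There are a unit vector $e$ and a number $h\in[-R,R)$ such that
$$A=\{q\in\partial D:\ell(q)\ge0\},\qquad \ell(q)=2\bigl(h-e\cdot(q-c)\bigr).$$
The *slide* determined by $A$ replaces $D$, at time $t\ge0$, by
$$D_t=\{g_t<0\},\qquad g_t(q)=|q-c|^2-R^2+t\,\ell(q). \tag{2}$$
Equivalently,
$$D_t=B\bigl(c+te,R(t)\bigr),\qquad R(t)^2=R^2-2ht+t^2. \tag{3}$$
All these circles pass through the endpoints of $A$. We call $\partial D_t\cap\{\ell<0\}$ the *front arc* and $\partial D_t\cap\{\ell\ge0\}$ the *back arc*. The front arc is disjoint from $D$. If $A$ is a point, the disk grows while staying tangent to $\partial D$ at that point.

**Lemma 4.** *There is a first time $T\in(0,\infty)$ at which $D_T$ is nested with another disk or its front arc meets $Z$. For $t\le T$ we have $D_t\subset U$. If there is no nesting at time $T$, the front arc meets $Z$ in finitely many points.*

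We call $T$ the *stopping time*. A slide is *tight* if $A=C$, or if $C$ is empty and $A$ is a point.

**Lemma 5.** *During a tight slide the deployment is regular for all $t\le T$, and $R(T)\ge R_-$. If $A=C$, the following also hold.*

1. *For $t<T$, the contact set of $D_t$ is its back arc, and the contact sets of the other disks are unchanged.*
2. *Either $D_T$ is nested with another disk or its contact set is disconnected.*
3. *No other disk meets $D\setminus D_t$ for any $t\le T$.*

*Proofs.* See Appendix B. ∎

The radius is at least $R_-$ at both ends of a tight slide. In between it can be arbitrarily small, because the endpoints of $A$ can be arbitrarily close. The next lemma removes this difficulty.

**Lemma 6.** *In a tight slide, the deployment remains regular for all $t\le T$ if $D_t$ is replaced by*
$$B\bigl(c+te,\ \max\{R(t),R_-/3\}\bigr). \tag{4}$$

*Proof.* See Appendix C. ∎

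From now on, tight slides are executed in the form (4).

In a wide region, a tight slide may reach a very large radius before it stops. There we use short slides with a longer arc $A$.

**Lemma 7.** *Suppose that $h\ge0$, and let $K$ be the closed convex cone with apex $c$ spanned by $\partial D\setminus A$. Suppose that every other disk whose boundary meets $D\setminus U'$ has its center in $K$. Then the deployment is regular at all times $t\le T$ with $t<R/2$.*

*Proof.* Points of $Z$ remain noncritical by Lemmas 2 and 4. Any other unmonitored point $q$ lies in $D\setminus U'$. All disks active at $q$, including $D_t$, have their centers in $K$. Hence a critical $q$ would lie in $K\cap D$, and it suffices to show that $K\cap D\subset D_t$.

At points of $D$ where $\ell\le0$ we have $g_t\le g_0<0$. The points of $K$ where $\ell>0$ lie in the triangle spanned by $c$ and the endpoints of $A$, off the side opposite $c$. The convex function $g_t$ vanishes at those endpoints, and $g_t(c)=2ht-R^2<0$. So $g_t$ is negative at these points as well. ∎

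### B. Algorithm for Gathering a Team

The algorithm works on one part of the team at a time.

**Definition 3.** A *branch* $(D^*,S)$ consists of a disk $D^*$ of the deployment, called the *root*, and a nonempty set $S$ of other disks in the same component of $U$, such that
$$D\cap E\subset D^*$$
for every $D\in S$ and every disk $E\notin S\cup\{D^*\}$ of the deployment. We write $W$ for the union of $D^*$ and the disks of $S$.

For example, any disk is the root of a branch formed by all other disks in its component, if there are any.

**Lemma 8.** *Let $(D^*,S)$ be a branch of a regular hole-free deployment without nested pairs, and let $D\in S$.*

1. *For every disk $E\notin S\cup\{D^*\}$ of the deployment, both $E\cap\partial D$ and $D\cap\partial E$ lie in $D^*$.*
2. *Every slide of $D$ satisfies $D_t\subset W$ for $t\le T$.*
3. *If the contact set of $D$ is disconnected, there is a branch $(D,S')$ with $S'\subset S\setminus\{D\}$.*

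*Proof.* See Appendix D. ∎

By part 2 and Lemma 1, a branch remains a branch after one of its disks slides through regular deployments to some $D_t$, and $W$ does not grow.

A *move* is a merge or a slide. The algorithm below maintains a working radius $\rho$ that increases slowly.

---

**Algorithm 1: Gathering with Bounded Radii**

*Input:* a regular hole-free deployment of $n\ge2$ disks with radii in $[R_-,R_+]$, and $\epsilon\in(0,1]$.

Set $\delta=\epsilon R_+/(4n^3)$ and $\rho=R_+$. While some component of $U$ contains two disks, do the following.

- If two disks are nested, merge them.
- Otherwise, choose a branch and run a stage on it. As long as no two disks are nested, pass to the smaller branch given by Lemma 8(3) and run another stage.

*Stage on a branch $(D^*,S)$.* Place the origin at the center of $D^*$ and increase $\rho$ by $8\delta$. Then repeat the round below. At the start of the stage and after every move, end the stage if two disks are nested or a disk of $S$ has a disconnected contact set. Every slide is cut off at its stopping time.

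1. Bring each disk of $S$ of radius less than $\rho$ to radius $\rho$ by tight slides.
2. Let $s$ be the largest norm of a center in $S$, and declare all disks of $S$ unmarked.
3. While some unmarked center has norm greater than $s-\delta/4$, take an unmarked disk $D=B(c,\rho)$ with the largest $|c|$. Let $C$ be its contact set.
   - *Flip.* If $C$ is longer than a half circle, perform a tight slide until the radius returns to $\rho$.
   - *Push.* Otherwise, slide up to time $\min\{\delta,T\}$ with
   $$A=C\cup\{q\in\partial D:c\cdot(q-c)\ge0\}, \tag{5}$$
   and mark the disk. If $T\le\delta$, next perform a tight slide of the same disk up to its stopping time.
4. Replace $\rho$ by $\sqrt{\rho^2+\delta^2}$.

---

### C. Validity of the Proposed Algorithm

We first analyze one stage. Below, $\rho$ always denotes the current working radius. Note that $\rho\ge R_+$ and $\delta\le\rho/32$.

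**Lemma 9.** *Suppose that a stage is called on a regular hole-free deployment with radii in $[R_-,\rho+6\delta]$. Then all its moves are well defined and preserve regularity. The radii lie in $[R_-/3,\rho+6\delta]$ during the moves and in $[R_-,\rho+6\delta]$ after each move. The stage ends after at most $8nR_+/\delta$ complete rounds, and each round has $O(n^2)$ moves.*

*Proof.* We argue by induction over the moves. Lemma 1 keeps the deployment hole-free. After the initial increase of $\rho$, all radii are at most $\rho-2\delta$. The root does not move, so its radius keeps this bound.

While the stage runs, each disk of $S$ has a contact set that is empty, a point or a proper closed arc. It cannot be the whole circle, since the disk would then be a component of $U$ and would contain the root. Tight slides are therefore available.

*Equalization.* By Lemma 5, a tight slide with nonempty contact set either reaches radius $\rho$ or ends the stage. If the contact set is empty and the slide stops early without ending the stage, Lemma 4 shows that the new contact set is one point. Hence Step 1 uses at most two slides per disk. Lemmas 5 and 6 give regularity and the bounds on the radii.

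*The selected disk.* In Step 3 we maintain that each unmarked disk has radius $\rho$ and center of norm at most $s$, and that each marked disk satisfies
$$|c_j|\le s-\delta/2,\qquad \rho-\delta\le R_j\le\rho+\delta/4. \tag{6}$$
Let $D=B(c,\rho)$ be the selected disk. Since $|c|>s-\delta/4$, every disk of $S\cup\{D^*\}$ satisfies
$$|c_j|\le|c|,\qquad |c_j|+R_j\le|c|+\rho. \tag{7}$$
Moreover $|c|>2\delta$, because $D$ does not contain the root. By (7), the outermost point $\bar q=c+\rho c/|c|$ of $\partial D$ lies in no disk of $S\cup\{D^*\}$. By Lemma 8(1), it lies in no other disk either. Thus $\bar q\in C$.

*Flips.* Here $h>0$, and by (3) the radius is at most $\rho$ until it returns to $\rho$ at time $2h$. Lemmas 5 and 6 apply. If $T\le2h$, the stage ends. Otherwise the new disk has radius $\rho$ and lies in $W\subset B(0,|c|+\rho)$, so the norm of its center has not increased. Its new contact arc is shorter than a half circle, and the other contact sets are unchanged. Hence a disk cannot be flipped again until a push has occurred. A round has at most $n$ pushes, so it has $O(n^2)$ moves.

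*Regularity of pushes.* The set $C$ has angular length at most $\pi$ and contains the midpoint $\bar q$ of the half circle in (5). It therefore extends beyond that half circle on at most one side, by at most $\pi/2$. Consequently $A$ is a proper arc, and
$$h\ge0,\qquad e\cdot c\le-|c|/\sqrt2. \tag{8}$$
Consider another disk $\mathcal F_j$ whose boundary meets $D\setminus U'$. By Lemma 8(1), it belongs to $S\cup\{D^*\}$. By (F), it contains the point of $\partial D$ in the direction $c_j-c$, so this point is not in $C$. Since $|c_j|\le|c|$ and $c_j\ne c$, we have $c\cdot(c_j-c)<0$, so the point is not in the half circle either. Thus $c_j$ lies in the cone of Lemma 7, and the push preserves regularity.

*Progress of pushes.* By (3) and $0\le h<\rho$, the radius during a push lies between $\rho-\delta\ge R_-$ and $\sqrt{\rho^2+\delta^2}\le\rho+\delta/4$. If the push reaches time $\delta$, then (8) and $|c|>2\delta$ give
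$$|c+\delta e|^2\le|c|^2-\sqrt2\,\delta|c|+\delta^2\le(|c|-\delta/2)^2 .$$
This proves (6). It also follows that all radii are at most $\rho$ after Step 4.

*Interrupted pushes.* Suppose that $T\le\delta$ and that the stage does not end at once. The newly unmonitored points lie in $D$, and hence not on the front arc. By Lemma 4, the contact set of $D_T$ has an isolated point $f$ on the front arc. Being connected, it equals $\{f\}$. The tight slide that follows grows the disk tangentially at $f$, and it ends the stage by Lemma 5.

We bound its final radius $R'$. Put $d=|\bar q-f|$. By (8), $\ell(\bar q)\ge\sqrt2\rho$. Since $\ell(f)<0$ and $|\nabla\ell|=2$, we also have $\ell(\bar q)\le2d$. Thus $d\ge\rho/\sqrt2$. If $\nu$ is the inward unit normal of $D_T$ at $f$, then
$$d^2-2R(T)\,\nu\cdot(\bar q-f)=g_T(\bar q)=T\ell(\bar q)\le2\delta d .$$
The point $\bar q$ stays unmonitored, so $d^2\ge2R'\,\nu\cdot(\bar q-f)$. Combining these inequalities gives
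$$R'\le\frac{R(T)}{1-2\delta/d}\le\frac{\rho+\delta/4}{1-2\sqrt2\,\delta/\rho}\le\rho+6\delta .$$

*Number of rounds.* Let $\sigma=\sup_{q\in W}|q|$, evaluated between moves. By Lemma 8(2), it never increases. It equals $s+\rho$ at Step 2, and it is at most $s+\rho-\delta/4$ after Step 3. No completed move of the algorithm enlarges $U$, so $W$ lies in one component of the initial monitored area. Hence $\sigma\le2nR_+$, and there are at most $8nR_+/\delta$ complete rounds. ∎

**Theorem 1.** *Consider a regular hole-free deployment of $n$ disks with radii in $[R_-,R_+]$, and let $0<\epsilon\le1$. After $O(n^8/\epsilon)$ moves of Algorithm 1, all disks in each component coincide. Throughout the motion:*

- *the deployment is regular and hole-free, with a constant number of components;*
- *all radii lie in $[R_-/3,(1+\epsilon)R_+]$;*
- *every FOV lies within distance $R_-/3$ of the initial monitored area.*

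*Proof.* The case $n=1$ needs no move, so let $n\ge2$. A stage ends either with a nested pair or with a strictly smaller branch. If $N$ disks remain, a merge therefore occurs after at most $N-1$ stages. So there are at most $n(n-1)/2$ stages in total.

Step 4 increases $\rho$ by at most $\delta^2/(2R_+)$. By Lemma 9, one stage increases $\rho$ by at most $8\delta+4n\delta\le8n\delta$. The hypotheses of Lemma 9 are preserved by stages and merges. Hence no radius exceeds
$$R_++4n^2(n-1)\delta+6\delta\le R_++4n^3\delta=(1+\epsilon)R_+ .$$
There are $O(n^2)$ stages, $O(n^4/\epsilon)$ rounds per stage, and $O(n^2)$ moves per round. The topological assertions follow from Lemma 1. Finally, a FOV can leave the initial monitored area only while (4) holds its radius at $R_-/3$, and its center then lies in $D_t\subset U$. ∎

We can now prove the main result.

**Theorem 2.** *Let $\zeta>3$ and let $n$ be arbitrary. Consider two admissible, regular, hole-free deployments of $n$ quadcopters, each with spread at most $\zeta/3$.*

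1. *If both are connected, they are joined by a piecewise smooth path of admissible safe deployments.*
2. *Whether or not they are connected, they are joined by a piecewise smooth path of admissible hole-free deployments.*

*If both spreads are at most $\zeta/(3+3\epsilon)$ with $0<\epsilon\le1$, the path can be chosen with $O(n^8/\epsilon)$ pieces.*

*Proof.* Dilate each deployment, centers and radii together, until its smallest radius is $3R_{\min}$. Its largest radius is then at most $R_{\max}$. The dilation preserves regularity, and it is admissible because each radius varies monotonically between admissible values.

If some radii now equal $R_{\max}$, decrease them slightly. This is possible by Lemma 1 and $\zeta>3$. The radii then lie in $[3R_{\min},R_{\max}/(1+\epsilon)]$ for some $\epsilon\in(0,1]$. Under the last hypothesis of the theorem, this holds for the given $\epsilon$. Theorem 1 now gathers each component by an admissible motion.

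In case 1, each deployment has become a single disk. Move one disk linearly to the other, and then follow the second motion backward.

In case 2, each deployment has become a family of disjoint disks. Dilate the centers alone until their mutual distances exceed $4R_{\max}$. Take a closest pair of centers, at distance $d$, and move one of the two disks linearly onto the other. Every other center stays at distance at least $d/2>2R_{\max}$ from the moving center. So at most two distinct disks overlap, and no hole forms. Repeating this reduces each family to one disk, and we conclude as in case 1. ∎

**Remark 1.** A deployment with equal radii has spread one. Hence, for any zoom ratio above three, all admissible safe deployments with equal radii are mutually reachable. The ratio may come from the lens, from the altitude range, or from both.

**Remark 2.** Let $\mathcal H$ be any coverage objective, such as that of [1]. Under the hypotheses of Theorem 2(1), a team can safely reach every value that $\mathcal H$ takes on the admissible safe deployments of spread at most $\zeta/3$. If a controller stalls at a worse value within this class, the hole constraint has not made the better value unreachable.

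## V. Locked Deployments

Theorem 2 requires the zoom ratio to exceed the spread by a constant factor. We now show that such a requirement cannot be dropped, even if nonregular deployments are allowed along the way. For $m\ge6$, let
$$\zeta_m=\frac1{\sin(\pi/m)}-1 .$$
Then $\zeta_6=1$ and $\zeta_m\to\infty$.

**Theorem 3.** *Let $m\ge6$ and $n=m+1$. For every $\zeta>\zeta_m$ sufficiently close to $\zeta_m$, there are $(m-1)!$ admissible safe deployments, no two of which are joined by a continuous path of admissible, connected, hole-free deployments.*

*The same holds for $m=6$ and $\zeta=1.08$, with spreads arbitrarily close to one. Consequently, Theorem 2(1) is false if the factor $3$ is replaced by a number in $[1,1.08)$.*

*Proof.* Scale so that $R_{\min}=1$. Put
$$L=\zeta+1,\qquad d_*=\sqrt{\max\{\zeta^2+1,\ L^2-4\}}<L .$$
For $d,d'\in[d_*,L]$, define
$$\theta(d,d')=\arccos\frac{d^2+d'^2-4}{2dd'} .$$
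This is the least angle, seen from a given point, between the centers of two disjoint unit disks at distances $d$ and $d'$ from that point. The derivative of $\cos\theta$ with respect to $d$ has the sign of $d^2-d'^2+4$, which is positive for $d>d_*$. Hence $\theta$ is strictly decreasing in each argument.

Consider the inequalities
$$m\,\theta(L,L)<2\pi<(m-2)\,\theta(L,L)+2\,\theta(d_*,L). \tag{9}$$
At $\zeta=\zeta_m$ we have $m\theta(L,L)=2\pi$, so the second inequality is strict there. Both inequalities therefore hold for slightly larger $\zeta$. They also hold for $m=6$ and $\zeta=1.08$, where $57.4^\circ<\theta(L,L)<57.5^\circ$ and $\theta(d_*,L)>65.9^\circ$. Assume (9) from now on.

Label the disks $\mathcal F_0,\dots,\mathcal F_m$ and call $\mathcal F_1,\dots,\mathcal F_m$ the outer disks. Put $d_j=|c_j-c_0|-R_j+1$ for $j\ge1$. When $d_j>0$, it is the least distance from $c_0$ to the center of a unit disk contained in $\mathcal F_j$, and it is attained in the direction $c_j-c_0$.

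Let $\mathcal X$ be the set of admissible, connected, hole-free deployments. Let $\mathcal L\subset\mathcal X$ consist of those in which the outer disks are pairwise disjoint and all $d_j\ge d_*$. This set is closed in $\mathcal X$. We show that it is also open in $\mathcal X$.

Take a deployment in $\mathcal L$. By connectivity, every outer disk meets $\mathcal F_0$, so $d_j<L$. If some $d_j$ equaled $d_*$, the $m$ consecutive angles between the directions $c_j-c_0$ would sum to more than $2\pi$, by (9). Hence all $d_j>d_*$.

Suppose that two outer disks touch at $q$. They contain unit disks that touch at $q$, with centers $y$ and $y'$. Then
$$|q-c_0|^2=\tfrac12\bigl(|y-c_0|^2+|y'-c_0|^2\bigr)-1>d_*^2-1\ge\zeta^2,$$
so $q\notin\overline{\mathcal F_0}$. Three pairwise disjoint disks cannot share a boundary point. Thus no three closed disks of the deployment have a common point.

In every nearby deployment, therefore, no three disks meet, all $d_j>d_*$, and each outer disk meets $\mathcal F_0$. A finite union of open convex sets is homotopy equivalent to its nerve [16, Cor. 4G.3], which here is the overlap graph. An overlap of two outer disks would close a cycle in this graph and so produce a hole. Hence every nearby deployment in $\mathcal X$ belongs to $\mathcal L$.

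It follows that a path in $\mathcal X$ that starts in $\mathcal L$ stays there. Along such a path the directions $c_j-c_0$ remain distinct, so their cyclic order is constant.

It remains to realize all $(m-1)!$ cyclic orders. Take $R_0=\zeta$, and place $m$ unit disks at equal angles around $c_0$, with centers at a distance slightly below $L$. Their closures are disjoint by (9), and the deployment is safe and belongs to $\mathcal L$. For $m=6$ and $\zeta=1.08$, we may instead give the outer disks any radius $R\in[1,\zeta)$ and place their centers at a distance in $(2R,R+\zeta)$. Then $d_j>R+1>d_*$, and the spread $\zeta/R$ can be arbitrarily close to one. ∎

## VI. Conclusion

For circular FOVs with a common range of radii, we showed that a constant reserve of zoom makes hole-free redeployment possible for every team size. A zoom ratio above three and at least three times the spread suffices to join any two safe deployments. Factors below $1.08$ do not suffice.

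Several questions remain. We have not determined the best factor, and the bound on the number of moves has not been optimized. The planned motion uses global information and lets FOVs coincide, so distributed execution and collision avoidance need further work. By Lemma 1, each safe path tolerates some positive tracking error, but we give no uniform bound on that tolerance. Finally, the proofs use the geometry of circles and do not cover rectangular FOVs.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Fix a regular deployment. Let $\psi_i(q)=|q-c_i|^2-R_i^2$, $\psi=\min_i\psi_i$ and $\Gamma=\{\psi=0\}$. A vector satisfying (1) at a point of $\Gamma$ also satisfies it at nearby points of $\Gamma$. A partition of unity therefore gives a smooth compactly supported vector field $v$ with $v\cdot\nabla\psi_i>0$ on $\Gamma$ for all active $i$.

By compactness, there is $\eta>0$ such that the functions $\psi_i'$ and $\psi'$ of every sufficiently close deployment have two properties:

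- $v(q)\cdot\nabla\psi_i'(q)\ge\eta$ whenever $|\psi(q)|\le2\eta$ and $\psi_i'(q)=\psi'(q)$;
- $\psi'$ has the same strict sign as $\psi$ wherever $|\psi|\ge\eta$.

Such a deployment is regular by (1). The flow of $v$ identifies $\{|\psi|\le\eta\}$ with $\Gamma\times[-\eta,\eta]$. Along each segment, $\psi'$ increases strictly from a negative to a positive value, and its zero depends continuously on the segment. A piecewise linear reparametrization of the segments gives a homeomorphism of the plane that takes $\{\psi<0\}$ to $\{\psi'<0\}$.

The homeomorphism type is thus locally constant. Overlaps persist under small perturbations and the number of components is locally constant, so the partition is locally constant too. ∎

*Proof of Lemma 2.* Choose $\xi$ as in (1). For every $\xi'$ near $\xi$, the points $q-t\xi'$ lie in $Z$ for small $t>0$. A disk in $U$ with center $c$ and with $q$ on its boundary misses these points, so $\xi'\cdot(c-q)\ge0$. Since this holds for all nearby $\xi'$ and $c\ne q$, we obtain $\xi\cdot(c-q)>0$. ∎

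*Proof of Lemma 3.* Normalize so that $E=B(0,1)$, and suppose for a contradiction that all $R_i>1$. Let $f_1,f_2,f_3\in\partial E\cap Z$ form a triangle with angles $\alpha_1,\alpha_2,\alpha_3$.

Suppose first that the triangle is acute. We use the configuration of Johnson's circle theorem [17]. The orthocenter $x=f_1+f_2+f_3$ lies inside the triangle, and hence in some $\mathcal F_j$. Since $R_j>1$, some unit disk $B(y,1)$ contains $x$ and has its closure in $\mathcal F_j$. Thus
$$|y-x|<1<|y-f_k|,\qquad k=1,2,3 .$$
The points at least as close to $x$ as to each $f_k$ form a bounded triangle, because $x$ is interior to $f_1f_2f_3$. Its vertices are the points $f_k+f_l$ with $k\ne l$, since $f_k+f_l$ has distance one from $x$, $f_k$ and $f_l$. This triangle contains $y$, and it is covered by the three triangles that join $0$ to its sides. The triangle with vertices $0$, $f_1+f_2$, $f_1+f_3$ lies in the closed unit disk about $f_1$, and similarly for the other two. Hence $|y-f_k|\le1$ for some $k$, a contradiction.

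Suppose now that $\alpha_2\ge\pi/2$. Measure directions at $f_2$ from the inward normal of $E$. With a suitable orientation, the chord to $f_1$ has direction $\pi/2-\alpha_3$ and length $2\sin\alpha_3$. The chord to $f_3$ has direction $\alpha_1-\pi/2$ and length $2\sin\alpha_1$. So a disk of radius greater than one with $f_2$ on its boundary contains $f_1$ or $f_3$ whenever its inward normal has direction in
$$[\,2\alpha_1-\pi,\ \pi-2\alpha_3\,].$$
This interval has midpoint $\alpha_1-\alpha_3$ and half-length $\alpha_2\ge\pi/2$. The inward normal of every disk active at $f_2$ therefore makes an obtuse angle with the direction $\alpha_1-\alpha_3$. A short segment from $f_2$ in that direction lies in $Z$. It also enters $E$, because $|\alpha_1-\alpha_3|<\pi/2$. This contradicts $E\subset U$. ∎

## Appendix B: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* The inclusion $D_t\subset U$ means that $g_t\ge0$ on $Z$. By (2), it holds exactly on a compact interval $[0,T_1]$. Nesting is a closed condition on $t$. For $t<T_1$, the front arc of $D_t$ lies in $D_{T_1}$ and so misses $Z$. Neither stopping event occurs at time zero. It therefore suffices to show that one of them occurs at $T_1$.

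Suppose that neither does. Choose $\eta_k\downarrow0$ and $f_k\in Z\cap D_{T_1+\eta_k}$. Then
$$0\le g_{T_1}(f_k)<-\eta_k\,\ell(f_k). \tag{10}$$
A subsequence converges to a point $f\in Z\cap\partial D_{T_1}$ with $\ell(f)\le0$. The front arc misses $Z$, so $\ell(f)=0$. We may assume that $(f_k-f)/|f_k-f|$ converges to a vector $d$. By (10), $d$ is tangent to $\partial D_{T_1}$ at $f$ and $\nabla\ell\cdot d\le0$. So the front arc leaves $f$ in the direction $d$.

The front arc is covered by the finitely many other disks. Hence a short piece of it, leaving $f$ in the direction $d$, lies in one disk $\mathcal F_j$, and $f\in\partial\mathcal F_j$. By (F), $d$ points strictly into $\mathcal F_j$. Then $f_k\in\mathcal F_j$ for large $k$, contrary to $f_k\in Z$.

For the last assertion, the front arc at time $T>0$ lies in $\overline U\setminus\overline D$. Its points in $Z$ therefore lie on the other circles. Without nesting, each of those circles meets $\partial D_T$ in at most two points. ∎

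*Proof of Lemma 5.* If $A$ is a point, then $D\subset D_t\subset U$ and the monitored area does not change. All claims follow from Lemmas 2 and 4.

Otherwise $A=C$ is an arc with endpoints $a\ne b$. Apply a Möbius transformation that sends $a$ to $0$ and $b$ to $\infty$, followed by a reflection if necessary. We can arrange that $D_t$ becomes the half-plane
$$\{\omega:\varphi_t<\arg\omega<\varphi_t+\pi\},$$
with its back arc on the ray of argument $\varphi_t$. Here $\varphi_0=0$, and $\varphi_t<\pi$ is continuous and strictly increasing. The set $D\setminus D_t$ becomes $\{0<\arg\omega\le\varphi_t\}$.

Any other disk misses $A$. Its image is therefore a disk or a half-plane that misses $0$ and the ray of argument zero. The arguments of its points fill an interval $(\beta,\beta')\subset(0,2\pi)$ of length at most $\pi$. If $\beta=\varphi_t$, this disk is contained in $D_t$. Hence $\beta\ge\varphi_T$, with equality only if the disk is contained in $D_T$. This proves part 3, and shows that the unmonitored set at time $t$ is
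$$Z\cup(D\setminus D_t). \tag{11}$$

It also shows that another disk can be active at a point of $D\setminus D_t$ only if $t=T$ and that disk is internally tangent to $D_T$ there. All active disks then have the same inward normal, so such a point is never critical. Points of $Z$ are noncritical by Lemma 2. This proves regularity, and shows that the other contact sets are unchanged for $t<T$.

By (11), the contact set of $D_t$ consists of its back arc and the points of $Z$ on its front arc. Parts 1 and 2 now follow from Lemma 4.

Finally, if $D_T$ contains another disk, then $R(T)\ge R_-$. If $D_T$ is contained in another disk, both circles pass through $a$ and $b$, so the two disks coincide. In the remaining case, $\partial D_T$ contains three points of $Z$, and Lemma 3 applies. ∎

## Appendix C: Proof of Lemma 6

Scale so that $R_-=1$, and fix a time $t\le T$ with $R(t)<1/3$. Then $A=C$ is an arc. Choose coordinates in which its endpoints are $a=(-w,0)$ and $b=(w,0)$, with $0<w<1/3$, and the center moves down the vertical axis. Put
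$$H=\sqrt{1-w^2}\in(0.94,1),\qquad c^\pm=(0,\pm H),\qquad P^\pm=B(c^\pm,1).$$
Since $R(0)\ge1$ and $R(T)\ge1$, the slide passes through $P^+$, $D_t$ and $P^-$ in this order within $[0,T]$. The disk (4) is
$$G=B(o,1/3),\qquad o=(0,y),\qquad |y|<1/3,$$
and it contains $\overline{D_t}$.

The function in (2) is affine in time. Hence $\overline{P^+}\cap\overline{P^-}\subset\overline{D_t}$, $D\cap P^-\subset D_t$, and $\overline{P^+}\setminus P^-\subset A\cup(D\setminus P^-)$. Together with $P^-\subset U$ and Lemma 5(3), these inclusions give
$$\overline{P^+}\cap\overline{P^-}\subset G,\qquad P^-\subset U'\cup G,\qquad U'\cap\bigl(\overline{P^+}\setminus P^-\bigr)=\emptyset. \tag{12}$$

Let $q\notin U'\cup G$. By (12), $q\notin P^-$. If $G$ is not active at $q$, then $q$ is noncritical, because the deployment with $P^-$ in place of $G$ is regular. So let $q=o+u/3$ with $|u|=1$. By symmetry we may assume $u_1\ge0$. Let $\tau=(u_2,-u_1)$ be the clockwise unit tangent of $\partial G$ at $q$.

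We claim that the inward unit normal $\nu$ of every other disk active at $q$ satisfies
$$\tau\cdot\nu>0. \tag{13}$$
The inward normal of $G$ is $-u$, so the claim implies that $\xi=\tau-\eta u$ satisfies (1) for small $\eta>0$. This will finish the proof.

The active disk in question has radius at least one, so it contains $E=B(q+\nu,1)$. We distinguish two cases.

*Case 1: $E$ misses $P^+$.* Put $v=c^+-q$. For a unit vector $\mu$, the disk $B(q+\mu,1)$ meets $P^+$ exactly when
$$2\,\mu\cdot v>|v|^2-3. \tag{14}$$
This holds for $\mu=-u$, because $|q-u-c^+|\le H-y+2/3<2$.

We show that it also holds for $\mu=u$. The condition $q\notin P^-$ reads
$$u_2\ge\frac4{3(H+y)}-\frac{3(H+y)}2 .$$
If $B(q+u,1)$ missed $P^+$, then $|o+\tfrac43u-c^+|\ge2$, which reads
$$u_2\le\frac{3(H-y)}8-\frac5{6(H-y)} .$$
For fixed $y$, the lower bound minus the upper bound is strictly decreasing in $H$. At $H=1$ it equals
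$$\frac{(3y-1)^2(3y+7)}{24(1-y^2)}\ge0 .$$
Since $H<1$, the two bounds are incompatible. So (14) holds for both $\mu=u$ and $\mu=-u$.

Now $\tau\cdot v=-(H-y)u_1\le0$. Every unit vector $\mu$ with $\tau\cdot\mu\le0$ therefore satisfies $\mu\cdot v\ge-|u\cdot v|$, and hence (14). The vector $\nu$ violates (14), which proves (13).

*Case 2: $E$ meets $P^+$.* By (12), $E\ne P^+$, and $E\cap\partial P^+$ is a subarc of the lower arc of $\partial P^+$ from $a$ to $b$. Let $x_1,x_2$ be its endpoints, in this order. The center of $E$ is $x_1+x_2-c^+$, while $c^-=a+b-c^+$. The distance between these two points is at most
$$|x_1-a|+|x_2-b|\le2\arcsin w<1 .$$
Thus $c^-\in E\cap P^-$. This point lies outside $\overline G$, because $H+y>1/3$. The convex set $E\cap P^-$ also contains the arc $E\cap\partial P^+$, which lies in $G$ by (12). Hence $E\cap P^-$ meets $\partial G$.

The disks $E$ and $G$ are not nested, since $G$ is smaller and $a\in G\setminus E$. By (F), their circles cross transversally, and $E\cap\partial G$ is an arc with endpoint $q$. We have just seen that this arc reaches $P^-$.

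The top point of $\partial G$ lies above $(0,1-H)$, which belongs to $G$ by (12). It therefore lies in the open set $P^+\setminus\overline{P^-}$, and so outside $\overline E$. Along $\partial G$, counterclockwise from $q$ to the top point, the distance from $c^-$ increases, so this part of the circle misses $P^-$. The arc $E\cap\partial G$ must therefore leave $q$ clockwise. By transversality, this is (13). ∎

## Appendix D: Proof of Lemma 8

*Part 1.* Let $x\in E\cap\partial D$. Near $x$, the disk $D$ is contained in $D\cap E\subset D^*$. If $x\notin D^*$, then $x$ lies on both $\partial D$ and $\partial D^*$, and these circles do not cross transversally there. This contradicts (F). The proof for $D\cap\partial E$ is symmetric.

*Part 2.* Let $W'$ be the union of the disks outside $S\cup\{D^*\}$. By Definition 3, $U\setminus D^*$ is the disjoint union of the relatively open sets $W\setminus D^*$ and $W'\setminus D^*$. For $t<T$, the set $D_t\setminus D^*$ is nonempty and connected, so it lies in one of them. Each of its points remains in the moving disk at nearby times. Hence it lies in the same set for all $t<T$, namely $W\setminus D^*$. Every point of $D_T$ belongs to some $D_t$ with $t<T$, so $D_T\subset W$ as well.

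*Part 3.* Since the contact set is disconnected, there are points $x,x'\in\partial D\cap U$ that are separated on $\partial D$ by two points $f,f'\in Z$.

Suppose that a path in $U\setminus D$ joined $x$ to $x'$. Closing it with the chord $x'x$ gives a loop in $U$. The segment $ff'$ crosses this loop exactly once, transversally, so the winding numbers of the loop about $f$ and $f'$ differ. This is impossible, because $Z$ is connected and misses the loop.

For every other disk $E$, the set $E\setminus D$ is nonempty, path connected and relatively open in $U\setminus D$. The components of $U\setminus D$ are therefore path connected unions of such sets, and $x$ and $x'$ lie in different components. One of these two components, say the component $V$ of $x$, misses $D^*$. Let $S'$ be the set of disks $E\ne D$ with $E\setminus D\subset V$. Then $(D,S')$ is a branch.

By part 1, any disk that contains $x$ belongs to $S$. The connected set $V\subset U\setminus D^*$ therefore lies in $W\setminus D^*$, which meets no disk outside $S$. Hence $S'\subset S\setminus\{D\}$. ∎
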